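# OPERATIONAL TIME BELOW TWO DERIVATIVES: POLYNOMIAL-TIME RATES AND LOW-DEGREE LOWER BOUNDS

Claude

*Autonomous unpublished manuscript*

In this paper, we ask when the one-dimensional rate in the operational time model $p(x,y)=f_1(x)f_2(y\phi(x))$ can be reached by efficient computation. The data are a Poisson sample with intensity $np$ on a triangle, and the three functions have Hölder smoothness $\beta>1$. The risk is the worst-case integrated squared error on an interior compact set. The minimax risk is of order $n^{-2\beta/(2\beta+1)}$, and for $\beta\ge2$ we attain it in polynomial time up to a factor $n^\epsilon$. For $1<\beta<2$, every estimator that is a polynomial of degree $n^{o(1)}$ in the counts has risk at least $n^{-2\beta/(2\beta+d_*)-o(1)}$, where $d_*=(\beta+4)/(2\beta+2)>1$. For $3/2\le\beta<2$, we construct a polynomial-time estimator that matches this bound up to a factor $n^\epsilon$. No identifiability condition is needed.

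## 1. Introduction.

In-sample forecasting fits a structured density to the events recorded before a fixed date, and uses the fitted components to describe later events. If $x$ is the origin of a claim and $y$ is its delay, the data lie in a triangle. Lee et al. (2015) and Mammen, Martínez Miranda and Nielsen (2015) studied the product model $f_1(x)f_2(y)$. Lee et al. (2017) let the speed of development depend on the origin:

$$p(x,y)=f_1(x)f_2(y\phi(x)).\tag{1.1}$$

For a fixed identifiable model with a twice continuously differentiable density, they gave explicit estimators of all three functions that converge at the rate $n^{-2/5}$.

It matters that these estimators are explicit. One-dimensional rates for compositions of univariate functions follow from entropy bounds in great generality; see Horowitz and Mammen (2007), Baraud and Birgé (2014) and Schmidt-Hieber (2020). Those results need a nearly global minimum of a nonconvex criterion, or a search over exponentially many candidates. The explicit method, however, has no room to spare. Its error contains a degenerate quadratic term of order $n^{-1}h^{-3}$, where $h$ is the bandwidth. For smoothness $\beta$ and $h=n^{-1/(2\beta+1)}$, this term is within the one-dimensional rate exactly when $\beta\ge2$.

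In this paper, we show that the threshold $\beta=2$ is not peculiar to that estimator. Say that a squared risk of order $n^{-2\beta/(2\beta+d)}$ has *effective dimension* $d$, and put

$$d_*=\max\Big\{1,\frac{\beta+4}{2\beta+2}\Big\}.\tag{1.2}$$

Under Poisson sampling, for the worst-case error in $p$ on an interior compact set, and up to arbitrarily small powers of $n$, we obtain the following effective dimensions.

| Smoothness | Minimax | Lower bound for degree $n^{o(1)}$ | Attained in polynomial time |
|---|---|---|---|
| $\beta\ge2$ | $1$ | $1$ | $1$ |
| $3/2\le\beta<2$ | $1$ | $d_*>1$ | $d_*$ |
| $1<\beta<3/2$ | $1$ | $d_*>1$ | $1/2+1/\beta$ |

The lower bound is unconditional for the estimators it covers. Low-degree polynomials are a standard proxy for efficient algorithms [Schramm and Wein (2022), Wein (2025)], but the proxy has exceptions [Buhai et al. (2025)]. We do not prove a lower bound for all polynomial-time algorithms, and we do not close the gap in the last row.

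On the scale of $\log y$, the columns of (1.1) are multiples of shifts of one unknown curve. The problem is thus related to multi-reference alignment [Romanov, Bendory and Ordentlich (2020), Dou, Fan and Zhou (2022)]. Low-degree barriers are known for synchronization [Kireeva, Bandeira and Kunisky (2024)] and for index models of growing dimension [Damian et al. (2024)]. Here there are only two variables, and the shifts lie on a smooth path. Matching short strips in pairs gives the dimension $1/2+1/\beta$ for $\beta<2$. We improve on this with a fourth-order statistic that averages the integral of a closed differential form over many paths. The lower bound uses the cumulant method of Schramm and Wein (2022), with the conditioning device of Even, Giraud and Verzelen (2025). Its new ingredient is a random time transformation whose independent copies are rarely parallel.

## 2. The model.

We observe a Poisson process $\{(X_i,Y_i)\}$ with intensity $np$ on $\mathcal I=\{x,y\ge0,\ x+y\le1\}$. Given their number, the points are independent with density proportional to $p$.

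Fix $\beta>1$ and $L\ge2$, and put $r=\lceil\beta\rceil-1$. The Hölder norm of a function is the sum of the supremum norms of its derivatives of orders $0,\dots,r$ and the $(\beta-r)$-Hölder seminorm of the last one. Let $\mathcal P$ consist of the functions (1.1) for which $f_1,\phi$ on $[0,1]$ and $f_2$ on $[0,L]$ have Hölder norm at most $L$ and are at least $1/L$. Let $S$ be a compact subset of the interior of $\mathcal I$ that has nonempty interior, and define

$$\mathcal R_n(\hat p)=\sup_{p\in\mathcal P}E\int_S(\hat p-p)^2.$$

The components need not be identifiable. The following benchmark comes from standard arguments.

**THEOREM 1.** *The infimum of $\mathcal R_n(\hat p)$ over all estimators is of exact order $n^{-2\beta/(2\beta+1)}$.*

In Sections 3 and 4, we put $d=d_*$ for $\beta\ge3/2$ and $d=1/2+1/\beta$ for $1<\beta<3/2$. Running time is the number of arithmetic operations, as a function of $n$ and the sample size. All proofs are in the Appendix.

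## 3. Estimation of the time transformation.

Fix a small $\varepsilon>0$. Let $M\asymp n^\varepsilon$ be a power of two, and put $\ell=M^{-2}$. Constants $c,C$ may depend on $\beta,L,S,\varepsilon$. We write $a\preceq b$ if $a\le CM^{c_0}b$ with $c_0$ depending only on $\beta$.

In the coordinates $(x,t)=(x,\log y)$, cover $S$ by $O(M^3)$ rectangles of width $\ell$ and height $2/M$. We treat them separately. After a translation, the rectangle is $J\times[-1/M,1/M]$ with $J=[0,\ell]$, and $p$ takes the form

$$q(x,t)=f(x)g(t+\psi(x)),\qquad f(0)=1,\quad\psi(0)=0.$$

Here $\psi$ is the increment of $\log\phi$. The three functions have bounded Hölder norms, and we extend $g$ to $\mathbb R$ with this property. Data are available on $J\times[-c,c]$.

Take a smooth Littlewood–Paley decomposition $g=h_0+2\,\mathrm{Re}\sum_Nh_N$, where $N>M^{12}$ runs over powers of two. The spectrum of $h_0$ lies in $[-2M^{12},2M^{12}]$, that of $h_N$ lies in $[N/2,2N]$, and $\|h_N\|_\infty\le CN^{-\beta}$. We estimate $\psi$ separately from each $h_N$.

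To localize in $t$, let $\chi(u)=\chi_0(Mu)$. Here $\chi_0$ is the convolution of $(1+u^2)^{-a_0}$ with a Schwartz probability density whose spectrum lies in $[-1,1]$, and $a_0=a_0(\varepsilon)$ is large. Then $\chi>0$ and $|\chi'|\le CM\chi$. For a filtered version $h=k*g$ of $g$, define the vector $U(s)$ by

$$U_\omega(s)=(2\pi)^{-1/2}\int\chi(u)h(u+s)e^{-i\omega u}\,du,\qquad\omega\in\mathbb Z.$$

Put $G=U(0)$, and let $\tau_s$ multiply coordinate $\omega$ by $e^{i\omega s}$. For $h=h_N$, only frequencies in $[N/4,3N]$ occur, and we call $A=\|G\|$ the strength of the band.

For a trial function $\tilde\psi$ with $|\tilde\psi|\le C\ell$, put

$$\Delta=\psi-\tilde\psi,\qquad F(x)=f(x)U(\Delta(x))=\int q(x,t)v(x,t)\,dt,$$

where $v(x,t)$ is the known coefficient vector of $u\mapsto\chi(u)k(u-\tilde\psi(x)-t)$. Split the sample at random into $M$ independent parts. A *copy* of $F$ is the vector measure

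$$\hat F=\frac Mn\sum_iY_i^{-1}v(X_i,T_i)\,\delta_{X_i},$$

summed over the points of one part whose translated coordinates $(X_i,T_i)$ lie in $J\times[-c,c]$. To estimate a real multilinear form in $F$, we insert independent copies, repeat this $\lceil\log^2n\rceil$ times, and take the median. Every step and every round below uses fresh parts.

For an interval $Q\subset J$, let $V(Q,\tilde\psi)=|Q|^{-1}\int_QF$. Fix a band $N$. Steps 1–3 are used only when $3/2\le\beta<2$, with

$$W=N^{1/(\beta+1)},\qquad w\asymp1/W,\qquad\sigma=MW^2/N,\qquad B=M^2W^2,$$

where $\ell/w$ is a power of two.

*Step 1 (slopes).* Divide $J$ into intervals $I$ of length $w$, and each $I$ into equal intervals $Q$ of length $\asymp1/(MW^2)$. Let $t_I\in n^{-1}\mathbb Z\cap[-C,C]$ be the value of $t$ that maximizes the estimate of the average of $\|V(Q,tx)\|^2$ over $Q\subset I$. Let $\mathcal C$ be the polytope of $C^1$ functions that are cubic on each $I$ and satisfy

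$$\tilde\psi(0)=0,\qquad|\tilde\psi''|\le Cw^{\beta-2},\qquad|\tilde\psi'-t_I|\le\sigma\ \text{ at the left end of each }I.$$

*Step 2 (levels).* Start with any $\tilde\psi\in\mathcal C$ and $\delta=3\sigma\ell$. Repeat the following round while $\delta\ge M\sigma w$.

Put $\Lambda=1/(M\delta)$. Split $h_N$ into $O(N/\Lambda)$ pieces by a smooth partition of unity of width $\Lambda$ on the frequency axis. Denote the corresponding vectors by $G_b,F_b$, and put

$$c_b(x,x',s)=\langle\tau_sF_b(x),F_b(x')\rangle.$$

For a dyadic subinterval $I$ of $J$ with $|I|\ge w$, let $\rho_I$ be a fixed smooth symmetric density, rescaled to the middle half of $I$. For $I\ne J$, let $I^+$ be its parent and let $\zeta=\zeta_I$ be the compactly supported primitive of $\rho_I-\rho_{I^+}$. With $\lambda=|I^+|$ and $\alpha=\sigma\lambda$, put

$$k_0=\frac1{2\alpha}1_{[-\alpha,\alpha]},\qquad k_1(s)=\tfrac12\,\mathrm{sgn}(s)(1-|s|/\alpha)_+,$$

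$$T_I=\sum_b\iiint\rho_J(x')\,\mathrm{Im}\Big\{\bar c_b\,\big[\zeta(x)k_0(s)\partial_x+\zeta'(x)k_1(s)\partial_s\big]c_b\Big\}\,ds\,dx\,dx'.\tag{3.1}$$

Estimating (3.1) requires smoothing in $x$. Let $\mathcal KF=K_B*(\vartheta F)$, where $K_B=BK(B\,\cdot)$ and $K$ is a Schwartz kernel whose Fourier multiplier equals one on $[-1,1]$. The cutoff $\vartheta$ vanishes outside $[w/16,\ell-w/16]$, equals one on $[w/8,\ell-w/8]$, and has $|\vartheta^{(j)}|\le C_jw^{-j}$. In (3.1), form the differentiated factor $c_b$ from $\mathcal KF_b$. Let $\hat T_I$ be the estimate of the resulting quartic form.

For the left half of $J$, repeat this with the trial function $\tilde\psi-\delta x/\ell$, and let $\hat\gamma$ be $4/\delta$ times the increase in $\hat T_I$. By linear programming, find $\tilde\psi_{\rm new}\in\mathcal C$ with

$$\Big|\int\zeta_I'(\tilde\psi_{\rm new}-\tilde\psi)+\hat T_I/\hat\gamma\Big|\le\delta/\sqrt M\quad\text{for all }I.\tag{3.2}$$

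Replace $\tilde\psi$ by $\tilde\psi_{\rm new}$ and halve $\delta$.

*Step 3 (reduction of dimension).* Use the final $\tilde\psi$ and $\Lambda=1/(M\delta)$. Cut the frequencies into consecutive groups $b$ of size $\lfloor\Lambda\rfloor$. Let $\varphi_j$ be the orthonormal indicators of a partition of $J$ into equal cells of length $\asymp1/B$. Let $\mathbf X_b$ have entries $\ell^{-1/2}\int F_\omega\varphi_j$, with $\omega$ in group $b$. From two copies, compute a leading eigenvector of the Hermitian part of $\hat{\mathbf X}_{b1}\hat{\mathbf X}_{b2}^*$. Let $\Pi$ be the projection onto the span of these vectors. When Steps 1–3 are not used, $\Pi$ is the identity on the frequencies in $[N/4,3N]$.

*Step 4 (matching).* Divide $J$ dyadically into equal intervals $Q_0,Q_1,\dots$ of length $\asymp\ell N^{-1/\beta}$. The candidates on $Q_i$ are the polynomials $P$ of degree at most $r$ with $|P|\le C\ell$ whose Taylor coefficients at the left end lie in $n^{-1}\mathbb Z\cap[-C,C]$. Let $P_0$ maximize the estimate of $\|\Pi V(Q_0,P)\|^2$ subject to $P(0)=0$. For $i\ge1$, let $P_i$ maximize the estimate of

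$$\mathrm{Re}\langle\Pi V(Q_i,P),V(Q_0,P_0)\rangle$$

subject to $|P-P_{i-1}|\le1/(2N)$ at the left end of $Q_i$. Put $\hat\psi=P_i$ on $Q_i$. If any step cannot be carried out, put $\hat\psi=0$.

The idea of Step 2 is as follows. Lee et al. (2017) recover $\log\phi$ by integrating an estimated slope along $x$, so the errors add up as in a random walk. Apart from the effects of $f$ and $\chi$, however, $c_b$ depends on $(x,s)$ only through $s+\Delta(x)$. The form $\mathrm{Im}(\bar c_b\,dc_b)$ is then closed, and its integral may be averaged over a two-dimensional bundle of paths. Formula (3.1) is such an average, and its leading variance bound does not grow with the distance $\lambda$. Averaging over paths is familiar from wave-front reconstruction [Fried (1977)].

**THEOREM 2.** *There is $c_1=c_1(\beta)$ such that the following holds uniformly over $p\in\mathcal P$, the rectangles, and $M^{12}<N\le n^{1/3}$. If*

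$$nA^2\ge M^{c_1}N^d,\tag{3.3}$$

*then $\sup_J|\hat\psi-\psi|\le1/N$ with probability $1-O(n^{-2})$.*

## 4. Estimation of the density.

A band that satisfies (3.3) has approximately low rank after alignment. A band that violates (3.3) is close to zero. We therefore need not decide which case holds.

Let $N_1=n^{1/(2\beta+d)}$. For each band $N\le N_1$, form $F$ with its own trial function $\hat\psi$. Take a dyadic partition of $J$ of mesh $\asymp\ell/N_1$ that refines the $Q_i$. Let $\varphi_j$ be an orthonormal basis of the piecewise polynomials of degree $r$ on it. Estimate $\mathbf X=(\int F_\omega\varphi_j)$ from one copy, and retain the $\lceil\log n\rceil$ leading terms of its singular value decomposition. For $h_0$, use $\hat\psi=0$ and retain the whole matrix.

Each matrix defines a function of $(x,u)$. Divide it by $\chi(u)$ and put $u=t+\hat\psi(x)$. Combine the bands as in the decomposition of $g$, join the rectangles, and truncate the real part to $[0,L^2]$. This defines $\hat p$.

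**THEOREM 3.** *Let $\beta>1$ and $\epsilon>0$. If $\varepsilon$ is small enough, then $\hat p$ is computable in polynomial time and*

$$\mathcal R_n(\hat p)\le Cn^{-2\beta/(2\beta+d)+\epsilon},$$

*where $d=d_*$ for $\beta\ge3/2$ and $d=1/2+1/\beta$ for $1<\beta<3/2$.*

The estimator uses knowledge of $\beta$ and $L$, and we make no claim about its performance in small samples.

## 5. A lower bound for polynomial estimators.

Write $Z_i=(X_i,Y_i)$. An estimator has *degree at most $D$* if

$$\hat p(z)=\sum_{k=0}^D\ \sum_{i_1,\dots,i_k\text{ distinct}}H_k(z;Z_{i_1},\dots,Z_{i_k})$$

with bounded measurable kernels, which may depend on $n$ in any way. This includes every polynomial of degree $D$ in the cell counts of an arbitrarily fine run-off triangle.

**THEOREM 4.** *Let $1<\beta<2$. There are $c,C>0$ such that, for all large $n$ and all $D\ge1$, every estimator of degree at most $D$ satisfies*

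$$\mathcal R_n(\hat p)\ge c\big[n(D\log n)^C\big]^{-2\beta/(2\beta+d_*)}.$$

Theorems 1, 3 and 4 give the following corollary.

**COROLLARY 1.** *For $\beta\ge3/2$, the exponent $2\beta/(2\beta+d_*)$ can be approached arbitrarily closely in polynomial time, and estimators of degree $n^{o(1)}$ cannot exceed it. It equals the minimax exponent if and only if $\beta\ge2$. For every $1<\beta<2$, a polynomial estimator that attains the minimax rate has degree at least $n^c$ for some $c>0$.*

We do not claim that the estimator of Theorem 3 itself has low degree. Also, Theorem 4 concerns uniform rates. Its least favourable $f_2$ is close to a constant, and the theorem does not exclude faster convergence at a fixed, well-identified model.

The qualitative identifiability condition of Lee et al. (2017) does not remove the barrier. That condition asks that $yf_2'(y)/f_2(y)$ be nonconstant on every interval $(0,c)$. It holds after we multiply our least favourable $f_2$ by $e^{\varrho y}$ with $\varrho>0$ arbitrarily small, and the risk of a given polynomial estimator is continuous in $\varrho$.

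## APPENDIX

### A.1. Proof of Theorem 1.

Since $f_2$ is Lipschitz, nets for the three Hölder balls give a $\delta$-net of $\mathcal P$ in supremum norm with at most $\exp(C\delta^{-1/\beta})$ elements. Minimize $\int_{\mathcal I}\tilde p^2-2n^{-1}\sum_i\tilde p(Z_i)$ over the net. By Bernstein's inequality, an element at $L^2$ distance $t\ge2\delta$ from $p$ beats the closest element with probability at most $e^{-cnt^2}$. A union bound with $\delta\asymp n^{-\beta/(2\beta+1)}$ gives the upper bound. The submodel $f_2=\phi=1$ is a univariate Hölder problem, and Assouad's lemma gives the lower bound [Tsybakov (2009), Chapter 2]. ∎

### A.2. Preliminaries for Theorems 2 and 3.

The window and all filters have spatial scale at most $1/M$. For large $a_0$, restricting the data to $|t|\le c$ therefore changes the mean of $\hat F$ by $O(n^{-100})$. Likewise, by Parseval's identity for the periodization, the coefficient vector of $\chi\eta$ has norm $\|\chi\eta\|_{L^2(\mathbb R)}+O(n^{-100}\|\eta\|_\infty)$. These errors do not affect any bound below, and we suppress them. All $o(\cdot)$ terms are uniform. The powers of $M$ hidden in $\preceq$ do not depend on $c_1$, which is chosen last.

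Let $h$ be $h_N$ or one of its pieces. Since $\chi h'=(\chi h)'-\chi'h$ and $\chi h$ is band-limited, $\|\chi h'\|\le CN\|\chi h\|$. Also, $U(s)-\tau_sG$ is the coefficient vector of $\{\chi-\chi(\cdot+s)\}h(\cdot+s)$. Hence, for $|s|\le1/M$,

$$\|U^{(j)}(s)\|\le C_jN^j\|G\|,\tag{A.1}$$

$$\|U(s)-\tau_sG\|\le CM|s|\,\|G\|,\qquad\|\partial_s\{U(s)-\tau_sG\}\|\le CM(1+N|s|)\|G\|.\tag{A.2}$$

The map $\eta\mapsto\int\eta(t)v(x,t)\,dt$ is uniformly bounded from $L^2(\mathbb R)$ to the square-summable sequences. Thus, for any vector-valued test function $\varphi$,

$$E\langle\hat F,\varphi\rangle=\langle F,\varphi\rangle,\qquad\mathrm{var}\langle\hat F,\varphi\rangle\preceq\|\varphi\|_{L^2}^2/n.\tag{A.3}$$

This also holds for the stacked vector $(\hat F_b)_b$, because the filters have bounded overlap. Splitting two independent copies into mean and noise, we get from (A.3)

$$\mathrm{var}\langle\mathcal A\hat F_1,\hat F_2\rangle\preceq\|\mathcal A\|_{\rm HS}^2/n^2+\big(\|\mathcal AF_1\|_{L^2}^2+\|\mathcal A^*F_2\|_{L^2}^2\big)/n\tag{A.4}$$

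for any integral operator $\mathcal A$ with bounded kernel. By Chebyshev's and Hoeffding's inequalities, each median is within two standard deviations of the mean, except with probability $e^{-c\log^2n}$. Only polynomially many medians are computed.

Now take $m'$ frequencies and $m$ orthonormal functions with $\sum_j|\varphi_j|^2\le n$. Let $\mathbf Z$ be the centred matrix $(\int\varphi_j\,d\hat F_\omega)$. Its variance matrices have norm $\preceq(m+m')/n$ by (A.3). One point contributes a matrix of norm $\preceq\sqrt{m'/n}$, since $|v_\omega|\le C$. The matrix Bernstein inequality [Tropp (2012), Theorem 1.6], applied to binomial approximations of the process, gives

$$\|\mathbf Z\|_{\rm op}\preceq\sqrt{(m+m')/n}\tag{A.5}$$

except with probability $O(n^{-10})$. We apply these bounds conditionally on earlier steps, and work on the event that they all hold.

### A.3. Proof of Theorem 2.

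**LEMMA 1.** *Let $|Q|^\beta=o(1/N)$, and let $P$ be a polynomial of degree at most $r$ with $|P|\le C\ell$ on $Q$. Put $\Delta=\psi-P$ and $V=V(Q,P)$. Then $\|V\|\le(1+o(1))A$, and:*

(i) *$\|V\|=(1+o(1))A$ if and only if $\mathrm{osc}_Q\Delta=o(1/N)$.*

(ii) *If $\sup_Q|\Delta|=o(1/N)$, then $\|V-G\|=o(A)$.*

(iii) *If $\mathrm{Re}\langle V,G\rangle\ge(1-o(1))A^2$ and $\inf_Q|\Delta|\le1/N$, then $\sup_Q|\Delta|=o(1/N)$.*

PROOF. By (A.2) and $f=1+O(\ell)$, the vector $V$ is within $O(A/M)$ of $(\nu_\omega G_\omega)_\omega$, where $\nu_\omega=|Q|^{-1}\int_Qe^{i\omega\Delta}$. This gives the first bound, the "if" part of (i), and (ii).

If $\|V\|\ge(1-o(1))A$, then $|\nu_\omega|\to1$ for some $\omega\in[N/4,3N]$. On $Q$, the phase $\omega\Delta$ is a polynomial of degree at most $r$ plus $o(1)$. Rescale $Q$ to $[0,1]$. Van der Corput's bound $|\int_0^1e^{iP}|\le C(\mathrm{osc}\,P)^{-1/r}$ [Stein (1993), Chapter VIII] shows that the nonconstant coefficients of this polynomial stay bounded. Every limit polynomial has $|\int_0^1e^{iP}|=1$, so it is constant. This proves (i).

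In (iii), we can choose $\omega$ with $\nu_\omega\to1$. Then $\omega\Delta$ is uniformly within $o(1)$ of one multiple of $2\pi$. That multiple is zero, because $\inf_Q|\omega\Delta|\le3$. ∎

*Analysis of Step 4.* Suppose that

$$\|\Pi G-G\|=o(A),\qquad(\mathrm{rank}\,\Pi)^{1/2}N^{1/\beta}\preceq N^d.\tag{A.6}$$

By (A.4), each criterion is estimated with variance $\preceq\mathrm{rank}\,\Pi/(n|Q_0|)^2+A^2/(n|Q_0|)$. By (3.3), all errors are $o(A^2)$, simultaneously over all pairs of candidates.

On each $Q_i$, the rounded Taylor polynomial of $\psi$ has error $o(1/N)$. By Lemma 1(ii), it follows that $\|V(Q_0,P_0)\|\ge\|\Pi V(Q_0,P_0)\|\ge(1-o(1))A$. Since $P_0(0)=\psi(0)$, Lemma 1 gives $\sup_{Q_0}|P_0-\psi|=o(1/N)$ and $\Pi V(Q_0,P_0)=G+o(A)$.

If $|P_{i-1}-\psi|\le1/(4N)$ on $Q_{i-1}$, the rounded Taylor polynomial is feasible on $Q_i$. The maximizer $P_i$ then satisfies the assumptions of Lemma 1(iii). The resulting bound $o(1/N)$ does not depend on $i$, so the induction continues. Thus (A.6) implies the theorem.

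When $\beta\notin[3/2,2)$, condition (A.6) holds because $d\ge1/2+1/\beta$. It remains to verify (A.6) for $3/2\le\beta<2$. In this range,

$$N^d=(NW^3)^{1/2},\qquad N^{1/3}\le W\le N^{2/5},\qquad\sigma\le1/M,\qquad M\le\Lambda\le N/W\le B.\tag{A.7}$$

*Analysis of Step 1.* The criterion is $w^{-1}$ times the squared norm of a projection of $F$ of rank $\preceq NW$. By (A.4), the variance of its estimate is $\preceq NW^3/n^2+A^2W/n$, so the error is $o(A^2)$. Also $|Q|^\beta\le W^{-2\beta}=o(1/N)$.

The oscillation of $\psi'$ on $I$ is at most $Cw^{\beta-1}\le C\sigma/M$. Hence some trial slope has $\mathrm{osc}_Q\Delta=O(1/(MN))$ on every $Q\subset I$. By Lemma 1(i), the maximizer has $\mathrm{osc}_Q\Delta=o(1/N)$ on at least one $Q$. The mean value theorem now gives $\sup_I|\psi'-t_I|\le\sigma$.

It follows that $\mathcal C$ contains the cubic Hermite interpolant $\psi^*$ of $\psi$, which satisfies $|\psi^*-\psi|\le Cw^\beta$. Every $\tilde\psi\in\mathcal C$ has $|\Delta'|\le3\sigma$, $|\Delta|\le3\sigma\ell$, and

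$$|\Delta'(x)-\Delta'(x')|\le C|x-x'|^{\beta-1}\quad\text{for }|x-x'|\le w.\tag{A.8}$$

*Analysis of Step 2.* Put $e_b=\|G_b\|^2$ and $\mathcal E=\sum_be_b^2$. Since $G=\sum_bG_b$ with bounded overlap,

$$\mathcal E\ge cA^4\Lambda/N.\tag{A.9}$$

**LEMMA 2.** *Assume (3.3) and $M\sigma w\le\delta\le3\sigma\ell$. Suppose that $|\Delta|\le2\delta$, $|\Delta'|\le6\sigma$, and (A.8) holds. There is $\gamma\asymp N\mathcal E$, not depending on $I$ or on the trial function, such that*

$$\hat T_I=-\gamma\Big\{\int\zeta_I'\Delta+O(\delta/M)\Big\}.$$

PROOF. We treat the main term, the smoothing bias and the variance in turn.

*(a) Main term.* First replace $F_b(x)$ in (3.1) by $F_b^0(x)=f(x)\tau_{\Delta(x)}G_b$. Then $c_b=f(x)f(x')r_b(s+y)$, where $r_b(s)=\langle\tau_sG_b,G_b\rangle$ and $y=\Delta(x)-\Delta(x')$. Define $\Phi$ by $\Phi(0)=0$ and

$$\Phi'(s)=\sum_b\mathrm{Im}(\bar r_br_b')(s)=\sum_b\sum_{\omega,\omega'}|G_{b\omega}|^2|G_{b\omega'}|^2\,\omega\cos((\omega-\omega')s).$$

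Put $\gamma=\Phi'(0)\asymp N\mathcal E$. The function $\Phi$ is odd, $|\Phi'|\le\gamma$, and $\Phi(s)=\gamma s\{1+O(\Lambda^2s^2)\}$.

Let $H(y)=\int k_0(s)\Phi(s+y)\,ds$. Then $H(0)=0$, so $|H(y)|\le\gamma|y|$. Since $k_1'=\delta_0-k_0$, we have $\int k_1(s)\Phi'(s+y)\,ds=H(y)-\Phi(y)$. The derivative of $f$ contributes nothing to the imaginary part in (3.1), which therefore becomes

$$\iint\rho_J(x')f(x')^2f(x)^2\big[\partial_x\{\zeta(x)H(y)\}-\zeta'(x)\Phi(y)\big]\,dx\,dx'.$$

Integration by parts bounds the first term by $C\gamma\delta\ell$. Since $\int\zeta'=0$ and $\int|\zeta'|\le2$, the second term is $-\gamma\int\zeta'\Delta+O(\gamma\delta/M^2)$.

We now undo the replacement. By (A.1), (A.2), $N\sigma\ge1$ and $N\delta\ge1$, for $j=0,1$,

$$\|\partial_x^jF_b\|\le C(N\sigma)^j\sqrt{e_b},\qquad\|\partial_x^j(F_b-F_b^0)\|\le CM\delta(N\sigma)^j\sqrt{e_b}.$$

A derivative in $s$ costs a factor of at most $3N$. So the replacement changes (3.1) by at most $CM\delta\,N\sigma\lambda\,\mathcal E\le C\gamma\delta/M$.

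*(b) Bias.* For an operator $\mathcal A$ on functions of $x$, define the matrix $\Gamma_b[\mathcal A]_{\omega\omega'}=\int(\mathcal AF_{b\omega})\overline{F_{b\omega'}}\,dx$. Matrix norms in the rest of this proof are Frobenius norms. Expanding (3.1) gives

$$T_I=\mathrm{Im}\sum_{j=0,1}\sum_b\sum_{\omega,\omega'}m_j(\omega,\omega')\,\Gamma_b[\mathcal A_j]_{\omega\omega'}\,\overline{\Gamma_b[\rho_J]_{\omega\omega'}},\tag{A.10}$$

where $\mathcal A_0=B^{-1}\zeta\partial_x$, $\mathcal A_1=\lambda\zeta'$, and

$$m_0=B\int k_0(s)e^{i(\omega-\omega')s}ds,\qquad m_1=\frac{i\omega}\lambda\int k_1(s)e^{i(\omega-\omega')s}ds.$$

By $N\sigma\le B$ and Parseval's identity,

$$|m_j|\le CB,\qquad\sum_{\omega'}|m_j(\omega,\omega')|^2\le CB^2/(\sigma\lambda).\tag{A.11}$$

The smoothed form is (A.10) with $\mathcal A_j\mathcal K$ and $\rho_J\mathcal K$ in place of $\mathcal A_j$ and $\rho_J$.

Let $\zeta_0$ be any of $\vartheta,\zeta,\lambda\zeta',\ell\rho_J$. We claim that the Fourier transform of $\zeta_0F_b$ in $x$ satisfies

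$$\int_{|\xi|\ge\Xi}\|\widehat{\zeta_0F_b}(\xi)\|^2d\xi\le CN^2\Xi^{-2\beta}e_b\quad\text{for }\Xi\ge B.\tag{A.12}$$

Fix an integer $m\ge2$, depending only on $\varepsilon$, with $M^m\ge B^2$, and let $0<t\le1/B$. On an interval of length $mt$, replace $f$ and $\Delta$ by tangent lines. By (A.1) and (A.8), this changes $\zeta_0F_b$ by at most $CNt^\beta\sqrt{e_b}$. The $m$th derivative of the new function is at most $C(N\sigma+1/w)^m\sqrt{e_b}\le C(B/M)^m\sqrt{e_b}$. Since $(Bt/M)^m\le t^2$, the $m$th difference of $\zeta_0F_b$ with step $t$ is at most $CNt^\beta\sqrt{e_b}$. Apply Plancherel's identity and average over $t\in[0,1/\Xi]$. The average of $|e^{it\xi}-1|^{2m}$ is bounded below for $|\xi|\ge\Xi$, and (A.12) follows.

The spectrum of $\vartheta F_b-\mathcal KF_b$ lies in $|\xi|\ge B$. So the smoothing error in $\Gamma_b$ pairs two high-frequency tails. Applying (A.12) on dyadic shells gives

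$$\|\Gamma_b[\mathcal A\mathcal K]-\Gamma_b[\mathcal A]\|\le CN^2B^{-2\beta}e_b\quad\text{for }\mathcal A=\mathcal A_0,\ \mathcal A_1,\ \ell\rho_J.$$

With or without $\mathcal K$, we also have $\|\Gamma_b[\mathcal A_j]\|\le C\ell e_b$ and $\|\Gamma_b[\rho_J]\|\le Ce_b$. By (A.11), the bias is at most

$$CN^2B^{1-2\beta}\mathcal E\le C\gamma W^{3-3\beta}\le C\gamma W^{-\beta}\le C\gamma\delta/M.$$

The middle inequality is the reason for the assumption $\beta\ge3/2$.

*(c) Variance.* We have $\|\mathcal A_j\mathcal K\|_{\rm HS}^2\le C\lambda B$. Both $\mathcal A_j\mathcal KF_b$ and $(\mathcal A_j\mathcal K)^*F_b$ have squared $L^2$ norm at most $C\lambda e_b$. Put $v_b=B/n^2+e_b/n$. By (A.4), the estimates from two copies satisfy

$$\mathrm{var}\sum_b\langle\hat\Gamma_b[\mathcal A_j\mathcal K],a_b\rangle\preceq\lambda\sum_bv_b\|a_b\|^2$$

for all matrices $a_b$. The same bound without $\lambda$ holds for $\hat\Gamma_b[\rho_J\mathcal K]$, which uses the other two copies. Split both factors in (A.10) into mean and noise, and use (A.11). The variance before taking medians is then

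$$\preceq\Lambda NB\sum_bv_b^2+B^2\sum_bv_be_b^2\ \preceq\ n^{-4}\big(N^2B^3+\Lambda NB\,\mathsf E+B^3\mathsf E+B^2\mathsf E^{3/2}\big),$$

where $\mathsf E=n^2\mathcal E$. By (3.3) and (A.9), $\mathsf E\ge cM^{2c_1}W^3\Lambda$. The ratio of the variance to $(\gamma\delta/M)^2$ is therefore

$$\preceq M^{-c_1}\Big(1+\frac{\Lambda^2}{NW}+\frac{W^3\Lambda}{N^2}+\frac{W^{5/2}\Lambda^{3/2}}{N^2}\Big)\le M^{-c_1}\Big(1+\frac N{W^3}+\frac{W^2}N+\frac W{\sqrt N}\Big).$$

By (A.7), the last bracket is at most 4. A large $c_1$ completes the proof. ∎

Suppose that $|\Delta|\le\delta$ at the start of a round, as is true for the first round. For the left half of $J$, we have $\int\zeta_I'(x)x\,dx=-\ell/4$. Hence Lemma 2 gives $\hat\gamma=\gamma\{1+O(1/M)\}$, and

$$\hat T_I/\hat\gamma=-\int\zeta_I'\Delta+O(\delta/M)\quad\text{for all }I.$$

Since $w^\beta\le C\delta/M^2$, the function $\psi^*$ satisfies (3.2). Any solution of (3.2) has $|\int\zeta_I'\Delta_{\rm new}|\le2\delta/\sqrt M$. Summing over the ancestors of an interval $I$ of length $w$ gives

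$$\Big|\int(\rho_I-\rho_J)\Delta_{\rm new}\Big|\le C\delta\log n/\sqrt M.$$

Together with $\Delta_{\rm new}(0)=0$ and $|\Delta_{\rm new}'|\le3\sigma$, this yields $|\Delta_{\rm new}|\le C\delta\log n/\sqrt M+6\sigma w\le\delta/2$. After $O(\log n)$ rounds, $|\Delta|\le\delta\asymp M\sigma w$.

*Analysis of Step 3.* There are $O(N/\Lambda)\preceq W$ groups. Let $G^{(b)}$ be the restriction of $G$ to group $b$. The phase $\omega\Delta(x)$ varies by $O(1/M)$ as $\omega$ ranges over a group and $x$ over a cell. By (A.2), $\mathbf X_b=G^{(b)}y_b^*+\mathbf E_b$, with unit vectors $y_b$ and $\sum_b\|\mathbf E_b\|_F^2=O(A^2/M^2)$. Hence

$$\sum_b\|\mathbf X_b\mathbf X_b^*-G^{(b)}G^{(b)*}\|_{\rm op}=o(A^2).$$

Write $\hat{\mathbf X}_{bj}=\mathbf X_b+\mathbf Z_{bj}$. The error of the estimated product is $\mathbf Z_{b1}\hat{\mathbf X}_{b2}^*+\mathbf X_b\mathbf Z_{b2}^*$. In each term, only the restriction of the noise matrix to the row space of the other factor matters. That space has dimension at most $\Lambda$ and is independent of the noise matrix. By (A.5), the error has operator norm $\preceq\sqrt{\Lambda/n}\,(\|\mathbf X_b\|_F+\sqrt{B/n})$. The sum of these norms over $b$ is

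$$\preceq A\sqrt{N/n}+\sqrt{NW^3}/n,$$

which is $o(A^2)$ by (3.3).

If a Hermitian matrix is within $\eta$ of $G^{(b)}G^{(b)*}$ in operator norm, its leading unit eigenvector $u$ satisfies $|\langle u,G^{(b)}\rangle|^2\ge\|G^{(b)}\|^2-2\eta$. Summing over $b$ gives $\|\Pi G\|^2\ge(1-o(1))A^2$. Finally, $\mathrm{rank}\,\Pi\preceq W$ and $N^{1/\beta-1/2}\le W$. This proves (A.6) and the theorem. ∎

### A.4. Proof of Theorem 3.

The omitted bands contribute $O(N_1^{-\beta})$ in supremum norm. For a retained band, $x\mapsto f(x)h(u+\Delta(x))$ has bounded Hölder norm on each $Q_i$, uniformly in $u$. The projection in $x$ therefore costs $O(N_1^{-\beta})$.

Put $m=\lceil\log n\rceil$. We claim that some $\mathbf X_0$ of rank at most $m$ satisfies $\|\mathbf X-\mathbf X_0\|_F^2\preceq N_1^d/n$. If (3.3) fails, take $\mathbf X_0=0$ and use (A.1). If it holds, then $|\Delta|\le1/N$ by Theorem 2. Since $\|h^{(j)}\|_\infty\le C(2N)^j$, the first $m$ terms of the Taylor expansion of $h(u+\Delta(x))$ in $\Delta(x)$ have error $O(2^m/m!)$. Each term has rank one, which proves the claim.

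Let $\tilde{\mathbf X}$ be the truncation of the estimated matrix $\hat{\mathbf X}$. It is a best rank-$m$ approximation in operator norm. So (A.5) gives

$$\|\tilde{\mathbf X}-\mathbf X_0\|_F\le2\sqrt{2m}\,\|\hat{\mathbf X}-\mathbf X_0\|_{\rm op}\preceq\sqrt{N_1^d/n}.$$

The matrix for $h_0$ has $\preceq N_1$ entries, so (A.3) suffices there.

We have $\chi\ge c$ on $|u|\le2/M$, and the change of variables preserves area. The number of bands and rectangles is $\preceq1$. The exceptional events contribute $O(1/n)$, because $\hat p$ is bounded. Thus

$$\mathcal R_n(\hat p)\preceq N_1^{-2\beta}+N_1^d/n\asymp n^{-2\beta/(2\beta+d)},$$

and it remains to take $\varepsilon$ small.

The algorithm uses polynomially many candidates, linear programs and matrix decompositions, each of polynomial size. Its integrals have bounded dimension and explicit piecewise smooth integrands, so they can be computed to accuracy $n^{-100}$ in polynomial time. ∎

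### A.5. Proof of Theorem 4.

The notation of this subsection is independent of Sections 3 and 4. We begin with a Poisson version of Theorem 2.2 of Schramm and Wein (2022).

**LEMMA 3.** *Let $p=1+\xi$, where $\xi$ is a random function with $|\xi|\le1/2$. Let $\kappa_k(z_1,\dots,z_k)$ be the joint cumulant of $\xi(z_1),\dots,\xi(z_k)$. Every estimator of degree at most $D$ satisfies*

$$E\int_S(\hat p-p)^2\ge E\int_S\xi^2-\sum_{k=1}^{D+1}(2n)^{k-1}\|\kappa_k\|_{L^2(\mathcal I^k)}^2.$$

PROOF. Fix $z$, and put $T=\hat p(z)-1$. Then $\Phi(\xi)=E(T\mid\xi)$ is a polynomial functional of degree at most $D$. Let $\Phi^{(k)}$ be the kernel of its $k$th derivative.

For a square-integrable functional of a Poisson process with intensity measure $\nu$, Theorem 1.1 of Last and Penrose (2011) states that

$$ET^2=\sum_{k\ge0}\frac1{k!}\int(E\,\nabla_{z_1}\cdots\nabla_{z_k}T)^2\,d\nu^k,$$

where $\nabla_z$ is the change caused by adding the point $z$. Given $\xi$, the inner expectation equals $n^{-k}\Phi^{(k)}$, as one checks on each term of $T$. The intensity is at least $n/2$, so Jensen's inequality gives

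$$ET^2\ge\sum_{k\le D}\frac{(2n)^{-k}}{k!}\|E\Phi^{(k)}\|^2.$$

On the other hand, the moment–cumulant formula, sorted by the block that contains $\xi(z)$, gives

$$E\{\xi(z)T\}=\sum_{k\le D}\frac1{k!}\langle\kappa_{k+1}(z,\cdot),E\Phi^{(k)}\rangle.$$

Hence $2E\{\xi(z)T\}-ET^2\le\sum_{k\le D}(2n)^k\|\kappa_{k+1}(z,\cdot)\|^2/k!$. Integrate over $S$. ∎

*The prior.* Let $W$ be a large integer, $N=W^{\beta+1}$ and $j_0=\lceil\log_2W\rceil$. Let $b$ be the cubic B-spline on $[-2,2]$. It satisfies $\sum_ib(y-i)=1$, and $|b'|\ge c$ on $[1/2,3/2]$. With independent $\zeta_{ji}$ uniform on $[-1,1]$, put

$$\Psi(y)=\sum_i\zeta_{0i}b(y-i)+\frac1{j_0}\sum_{j=1}^{j_0}4^{-j}\sum_i\zeta_{ji}b(2^jy-i),\qquad\psi(x)=c_2W^{-\beta}\Psi(Wx).$$

The functions $\Psi,\Psi',\Psi''$ are bounded by an absolute constant. By interpolation, $\psi$ has Hölder norm at most $Cc_2$.

Let $K$ be smooth and supported in $(0,1)$, with $\int K=0$ and $\int K^2=1$. Let $\theta_l$ be independent random signs, and put $a=c_2N^{-\beta}$. Take

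$$f_1=1,\qquad\phi=e^\psi,\qquad f_2(y)=1+a\sum_l\theta_lK(N\log y-l),$$

where $l$ runs over the $O(N)$ integers with $\min_S\log y-1\le l/N\le1$. For small $c_2$, every realization belongs to $\mathcal P$. It has $p=1+\xi$ with $|\xi|\le1/2$ and $\int_S\xi^2\ge ca^2$.

We compute norms on $[0,1]\times\mathbb R$ in the coordinates $(x,t)=(x,\log y)$, with measure $dx\,dt$. This can only increase them. For $1\le i\le W$, let

$$e_{li}(x,t)=K(Nt+N\psi(x)-l)\,1\{i-1\le Wx<i\},$$

so that $\xi=a\sum_{l,i}\theta_le_{li}$.

*Overlap of two independent copies.* A tilde denotes an independent copy. Put $\Delta=\Psi-\tilde\Psi$, $\omega=c_2W$ and $s=\omega^{-1/2}$. With $R(v)=\int K(t+v)K(t)\,dt$, we have

$$\langle e_{li},\tilde e_{l'i}\rangle=\frac{\rho_i(l-l')}{NW},\qquad\rho_i(v)=\int_{i-1}^iR(\omega\Delta(y)-v)\,dy.$$

Define a measure on $[i-1,i]$ by

$$\mu_i=\delta_{i-1}+\delta_i+\frac s{\Delta'(y)^2+s^2}\,dy,$$

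and let $m_i$ be its total mass. The continuous part of $\mu_i$ concentrates where the two time transformations are nearly parallel.

**LEMMA 4.** *We have $|\rho_i(v)|\le Cs\,\mu_i\{y:|\omega\Delta(y)-v|\le1\}$, and $Em_i^k\le(Ckj_0^2)^k$ for all integers $k\ge1$.*

PROOF. Since $\int R=0$, both $R$ and one of its primitives are supported in $[-1,1]$. Insert

$$1=\frac{s^2}{\Delta'^2+s^2}+\Delta'\cdot\frac{\Delta'}{\Delta'^2+s^2}$$

in the integral that defines $\rho_i$, and integrate the second term by parts. This gains the factor $1/\omega=s^2$. The function $u/(u^2+s^2)$ is bounded by $1/(2s)$, and its derivative is bounded by $1/(u^2+s^2)$. Since $|\Delta''|\le C$, the first claim follows.

For the second claim, let $i-1=y_0<y_1<\dots<y_k\le i$ and $t=y_k-y_{k-1}$. If $t\ge s$, take the least $j$ with $4\cdot2^{-j}\le t$. For large $W$, we have $1\le j\le j_0$. Some coefficient of level $j$ enters $\Delta'(y_k)$ with a factor of size at least $ct/j_0$ and does not affect $\Delta'$ at the earlier points. Integrating over this coefficient bounds the conditional mean of $s/\{\Delta'(y_k)^2+s^2\}$ by $Cj_0/t$. If $t<s$, use the bound $1/s$. Repeating the argument gives

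$$E\prod_{u=1}^k\frac s{\Delta'(y_u)^2+s^2}\le\prod_{u=1}^k\frac{Cj_0}{y_u-y_{u-1}+s}.$$

Integrate over the ordered points and multiply by $k!$. This is the usual local nondeterminism argument for moments of occupation times [Berman (1973)]. ∎

**LEMMA 5.** *Put $\eta=na^2/(NW^3)^{1/2}$. For all $k\ge1$,*

$$n^k\|\kappa_k\|^2\le W(Ck^Cj_0^2\eta)^k.$$

PROOF. We have $\|\kappa_k\|^2=\sum_{\mathbf i}\|\kappa_{\mathbf i}\|^2$, where $\mathbf i=(i_1,\dots,i_k)$ and $\kappa_{\mathbf i}$ is the restriction in which argument $u$ lies in strip $i_u$. Link two strips of $\mathbf i$ if their indices differ by at most five, and call the connected components *clusters*. Different clusters depend on disjoint sets of coefficients $\zeta_{ji}$. At most $W^v(Ck^2)^k$ tuples have $v$ clusters. It therefore suffices to show, for such a tuple, that

$$n^k\|\kappa_{\mathbf i}\|^2\le(Ck^Cj_0^2\eta)^kW^{-(v-1)}.\tag{A.13}$$

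The law of total cumulance [Brillinger (1969)] gives

$$\kappa_{\mathbf i}=\sum_\pi\mathrm{cum}(T_B:B\in\pi),\qquad T_B=\varkappa_{|B|}a^{|B|}\sum_l\bigotimes_{u\in B}e_{li_u}.$$

Here $\pi$ runs over the partitions of $\{1,\dots,k\}$, the function $T_B$ is the conditional cumulant given $\Psi$, and $\varkappa_m$ is the $m$th cumulant of a random sign. Since $\varkappa_1=0$, only blocks with $|B|\ge2$ occur. Also $|\varkappa_m|\le m^{2m}$.

Join two clusters if some block of $\pi$ meets both. If this graph is disconnected, the $T_B$ split into two independent families and their joint cumulant vanishes. Otherwise, fix a spanning tree. Assign each of its $v-1$ edges to one block that produces it.

Expand the outer cumulant in moments. Each term is a product of factors $E\bigotimes_{B\in\mathcal G}T_B$, where the families $\mathcal G$ partition $\pi$. The absolute coefficients, summed over all these terms and all $\pi$, total at most $k^{3k}$. The norm of a term is the product of the norms of its factors, and

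$$\Big\|E\bigotimes_{B\in\mathcal G}T_B\Big\|^2=E\prod_{B\in\mathcal G}\langle T_B,\tilde T_B\rangle.\tag{A.14}$$

Note that $na^2s/(NW)\le C\eta N^{-1/2}$. Each value of $l-l'$ occurs $O(N)$ times, and $N^{1-|B|/2}\le1$. Lemma 4 therefore gives

$$n^{|B|}|\langle T_B,\tilde T_B\rangle|\le(Ck^4\eta)^{|B|}\int1\Big\{\max_{u,u'\in B}|\Delta(y_u)-\Delta(y_{u'})|\le2/\omega\Big\}\prod_{u\in B}\mu_{i_u}(dy_u).\tag{A.15}$$

We now show that each tree edge gains a factor $1/W$. For a cluster $V$, consider the $m\le4k$ coefficients of level zero that affect $\Psi$ on its strips. Condition on their differences, for every $V$, and also on all other coefficients and on $\tilde\Psi$. One common translation remains for each cluster. These translations are independent and uniform on intervals of lengths $\lambda_V$, where $2-\lambda_V$ is the range of the $m$ coefficients. Because $\sum_ib(y-i)=1$, a translation adds a constant to $\Delta$ on the strips of its cluster. It does not change the measures $\mu_{i_u}$.

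Suppose that $\mathcal G$ contains $k'$ indices and has been assigned $t$ edges. These edges form a forest. For fixed points $y_u$, keep only the constraints in (A.15) that belong to this forest, and integrate out the translations starting from the leaves. The conditional probability of the constraints is at most $\prod_V4/(\omega\lambda_V)$, with the product over $t$ distinct clusters.

The variables $\lambda_V/2$ are independent and have beta$(2,m-1)$ laws, with density at most $m^2x$ at $x$. Hence $E\lambda_V^{-3/2}\le Ck^2$. Apply Hölder's inequality with exponents $3$ and $3/2$ to the product of the masses $m_{i_u}$ and the product of the $\lambda_V^{-1}$. By Lemma 4, $n^{k'}$ times (A.14) is at most

$$(Ck^5j_0^2\eta)^{k'}(Ck^2/W)^t.$$

Over the families $\mathcal G$, the numbers $k'$ add up to $k$ and the numbers $t$ add up to $v-1$. This proves (A.13). ∎

*Conclusion.* We have $(NW^3)^{1/2}=N^{d_*}$, so $\eta=c_2^2nN^{-2\beta-d_*}$. Let $W$ be the least integer with

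$$N^{2\beta+d_*}\ge n(D\log n)^{C_1},$$

where $C_1$ is large. It suffices to show that $\mathcal R_n(\hat p)\ge cN^{-2\beta}$.

If $N>n^{1/(2\beta+1)}$, this follows from Theorem 1. Otherwise $j_0\le C\log n$, and Lemma 5 gives $(2n)^k\|\kappa_k\|^2\le2^{-k}W$ for $k\le D+1$. By Lemma 3,

$$\mathcal R_n(\hat p)\ge ca^2-W/n.$$

In this case $na^2\ge c_2^2N$, while $W=o(N)$. So the right-hand side is at least $ca^2/2$ for large $n$. ∎
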